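\documentclass[conference,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rd}{\mathsf{R}_{\rm dis}}
\newcommand{\Ri}{\mathsf{R}_{\rm int}}
\newcommand{\Rc}{\mathsf{R}_{\rm cen}}

\begin{document}

\title{How Much Can Distributed Compression Save?\\ Sampling, Strong Data Processing, and the Bubble Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by what factor distributed compression of many sources can beat separate compression, maximized over all per-source distortion measures. For finite sources with a strictly positive distribution, this gain is determined up to a factor that depends on the interaction strength at a single site and on the marginals, but not otherwise on the number of sources. For zero-field ferromagnetic Ising sources, the gain is, up to such a factor, the largest row sum of squared correlations, even if the encoders interact. For the critical Ising model on $\mathbb{Z}^2$, Hamming distortion $(1-\theta)/2$ requires a per-site rate of order $\theta^{2}$ with separate coding, $\theta^{14}$ with distributed coding, and $\theta^{16}$ with a centralized encoder. For the critical model on $\mathbb{Z}^d$, $d\ge2$, the distributed gain is bounded if and only if $d\geq5$.
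\end{abstract}

\section{Introduction}
An example will explain the question. Suppose $k$ sensors on a line observe unbiased bits $X_1,\dots,X_k\in\{\pm1\}$ which form a Markov chain, with correlations $\rho_{ij}=\EE X_iX_j=\rho^{|i-j|}$. Each sensor describes many independent samples to a common decoder. Ignoring the correlation costs $\sum_i\RR_i(D_i)$, the sum of the individual rate distortion functions. Call the ratio of this cost to the sum-rate of a distributed code the \emph{gain} of the code.

For $k=2$, Courtade's outer bound \cite{Courtade} reads $R_1+\rho^2R_2\geq\RR_1(D_1)$, and symmetrically. Hence the gain is at most $1+\rho^2$, whatever the distortion measures may be. What replaces this constant when there are many sources?

On a line, the argument of \cite{Courtade} can be iterated. It gives
\begin{align}
\sum_j\rho_{ij}^2R_j\geq\RR_i(D_i),\label{eq:line}
\end{align}
so the gain is at most
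\begin{align}
B\triangleq\max_j\sum_i\rho_{ij}^2.\label{eq:B}
\end{align}
For $\rho=1/5$, this is below $13/12$ however long the line is. In statistical mechanics, $B$ is called the \emph{bubble diagram}.

The iteration works because removing a sensor disconnects the line. For general sources, \eqref{eq:line} fails badly. The $2^m-1$ nonzero parities of $m$ fair bits are pairwise independent, so $B=1$, yet $m$ of them determine the rest and the gain is at least $(2^m-1)/m$. Nor is there a single-letter characterization to fall back on. With three or more encoders, even the logarithmic loss problem \cite{CW} contains that of K\"orner and Marton \cite{KM}.

We show that the gain can nevertheless be found, up to constants, whenever the total interaction at each site is bounded. In that case no distributed code is much more informative than letting a few sensors report their samples uncoded. For ferromagnetic Ising sources, \eqref{eq:line} survives on every graph, up to a local constant. This constant stays bounded at a phase transition, which lets us compute exact exponents there.

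The results and related work appear in Section \ref{sec:results}, the proofs in Section \ref{sec:proofs}, and a summary in Section \ref{sec:conc}.

\section{Definitions and Main Results}\label{sec:results}
Let $V=\{1,\dots,k\}$ and $X=(X_j)_{j\in V}$, where each $X_j$ has a finite alphabet with at least two letters. The distribution $P$ of $X$ is assumed strictly positive. Fix any factorization
\begin{align}
P(x)\propto\prod_{j\in V}\psi_j(x_j)\prod_{e\in\mathcal{E}}\psi_e(x_e)\label{eq:gibbs}
\end{align}
into positive factors, where $\mathcal{E}$ is a family of subsets of $V$, and set
\begin{align}
K_j=\prod_{e\ni j}\frac{\max\psi_e}{\min\psi_e},\qquad K=\max_jK_j,\qquad p=\min_{j,x}P_{X_j}(x),\qquad b=\max_j\log|\mathcal{X}_j|.
\end{align}
For a Markov random field with bounded degrees, alphabets and potentials, $K$, $1/p$ and $b$ are bounded independently of $k$.

Logarithms are natural. The samples $X(1),X(2),\dots$ are i.i.d.\ with law $P$, and $X_j^n=(X_j(1),\dots,X_j(n))$. Source $i$ has a finite reproduction alphabet, a finite distortion function $d_i(x_i,\hat x_i)$, and rate distortion function $\RR_i$.

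\begin{definition}
In each of the following codes, the decoder computes all reproductions from the full collection $M$ of messages.
\begin{itemize}
\item A \emph{distributed} code has messages $M_j=f_j(X_j^n)$ with $H(M_j)\leq nR_j$.
\item An \emph{interactive} code has a finite sequence of speakers $j_1,j_2,\dots$ and messages $M_r=f_r(X_{j_r}^n,M^{r-1})$, with $\sum_{r:j_r=j}H(M_r|M^{r-1})\leq nR_j$.
\item A \emph{centralized} code has one message $M=f(X^n)$, and its sum-rate is $H(M)/n$.
\end{itemize}
A tuple of rates and expected per-symbol distortions is \emph{achievable} if, for every $\epsilon>0$, some code exceeds no coordinate by more than $\epsilon$.
\end{definition}

\begin{definition}
The \emph{distributed gain} of $P$ is
\begin{align}
\Gamma=\sup\frac{\sum_i\RR_i(D_i)}{\sum_jR_j},
\end{align}
where the supremum is over all distortion functions and all tuples of positive sum-rate achievable by distributed codes. The gains $\Gamma_{\rm int}$ and $\Gamma_{\rm cen}$ are defined likewise. Note that $1\leq\Gamma\leq\Gamma_{\rm int}\leq\Gamma_{\rm cen}$.
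\end{definition}

\begin{theorem}\label{thm:sampling}
If $(R_j,D_j)_{j\in V}$ is achievable by distributed codes, then there is a random set $S\subseteq V$, independent of $X$, such that for all $i,j$,
\begin{align}
\Pr(j\in S)\leq\frac{2K_j}{p}R_j\qquad\text{and}\qquad I(X_i;X_S|S)\geq\RR_i(D_i).\label{eq:sampling}
\end{align}
Consequently,
\begin{align}
\frac{\gamma}{b}\leq\Gamma\leq\frac{2K}{p}\,\gamma,\qquad\text{where}\quad\gamma=\max_{\emptyset\neq A\subseteq V}\frac{1}{|A|}\sum_{i\in V}I(X_i;X_A).\label{eq:gamma}
\end{align}
\end{theorem}

By a \emph{ferromagnet} we mean a distribution $P(x)\propto\exp(\sum_{\{j,l\}}J_{jl}x_jx_l)$ on $\{\pm1\}^V$, with $0\leq J_{jl}<\infty$ and no external field. Its graph has the edges $\{j,l\}$ with $J_{jl}>0$. Here $K_j=\exp(2\sum_{l\neq j}J_{jl})$. We write $\rho_{ij}=\EE X_iX_j$ and define $B$ by \eqref{eq:B}.

\begin{theorem}\label{thm:ferro}
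For a ferromagnet, every tuple achievable by interactive codes satisfies
\begin{align}
\sum_jK_j\,\rho_{ij}^2\,R_j\geq\RR_i(D_i),\qquad i\in V.\label{eq:ferro}
\end{align}
Moreover,
\begin{align}
B\leq\Gamma\leq1+K(B-1),\qquad B\leq\Gamma_{\rm int}\leq KB,\qquad\Gamma_{\rm cen}=\lambda,
\end{align}
where $\lambda$ is the largest eigenvalue of $(\rho_{ij})$. If the graph is a forest, then distributed codes satisfy \eqref{eq:line}, and $\Gamma=B$.
\end{theorem}

Now let $d\geq2$ and place a sensor at each site of $\Lambda_N=\{-N,\dots,N\}^d$. Let $P$ be the restriction to $\Lambda_N$ of the infinite-volume nearest-neighbor Ising model on $\mathbb{Z}^d$ at its critical coupling $\beta_c$. Require Hamming distortion $(1-\theta)/2$ at every site. Separate compression costs
\begin{align}
\phi(\theta)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta)
\end{align}
per site, and $\theta^2/2\leq\phi(\theta)\leq\theta^2$. Let $\Rd(\theta)$, $\Ri(\theta)$ and $\Rc(\theta)$ denote the upper limit, as $N\to\infty$, of the least sum-rate per site for the three kinds of code. The symbol $\asymp$ denotes equality up to positive factors that depend only on $d$.

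\begin{theorem}\label{thm:critical}
For the critical Ising model, the following hold as $\theta\downarrow0$.
\begin{enumerate}
\item If $d=2$, then $\Rd(\theta)\asymp\Ri(\theta)\asymp\theta^{14}$ and $\Rc(\theta)\asymp\theta^{16}$.
\item If $d=3$ or $4$, then $\Rd(\theta)=o(\theta^2)$.
\item If $d\geq5$, then $\Rd(\theta)\asymp\Ri(\theta)\asymp\theta^2$, whereas $\Rc(\theta)=o(\theta^2)$.
\end{enumerate}
Each of $\Gamma$ and $\Gamma_{\rm int}$ is bounded in $N$ if and only if $d\geq5$, while $\Gamma_{\rm cen}$ is unbounded for every $d\geq2$.
\end{theorem}

\subsection{Discussion}
The proof of Theorem \ref{thm:sampling} bounds $I(X_i^n;M)$ directly, so it also applies under logarithmic loss. Under that loss, any random set $S$ gives an achievable tuple with $R_j=b\Pr(j\in S)$ and $D_i=H(X_i|X_S,S)$. Thus \eqref{eq:sampling} describes the whole $k$-encoder logarithmic loss region to within the factor $2bK_j/p$ in the $j$th rate. A multiplicative gap remains informative when the rate per sensor is small, which is where large gains occur.

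Theorem \ref{thm:ferro} says that a centralized encoder collects correlations, while distributed encoders collect only their squares. In five or more dimensions, the critical correlations are square summable but not summable. There, separate compression is within a constant factor of every distributed or interactive scheme, although it is unboundedly worse than centralized compression.

The closest earlier work is \cite{Courtade}, which treats two sources and conditionally independent observations. Conditional independence given the quantity of interest is also assumed in the distributed data processing inequalities of \cite{BGMNW,XR}. Evans, Kenyon, Peres and Schulman \cite{EKPS} bound information by sums of squared correlations on trees. Kashyap \emph{et al.}\ \cite{KLXL} compare distributed and centralized rates for densely sampled Gaussian fields. The recent papers \cite{Low,DSBS} concern two encoders. We know of no earlier result that determines the gain on general graphs, or the exponents in Theorem \ref{thm:critical}.

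Several ingredients are borrowed. Augmenting the source to make the encoders independent is the method of Wagner and Anantharam \cite{WA} and, for protocols, of Bar-Yossef \emph{et al.}\ \cite{BJKS}. We use the Edwards--Sokal variables \cite{ES} for this purpose. The point is that they leave each site untouched with probability at least $1/K_j$, however long the range of the correlations. Comparison with erasure channels follows Polyanskiy and Wu \cite{PW}. Ferromagnetism enters through the inequality of Ding, Song and Sun \cite{DSS}. Finally, Galicza and Pete \cite{GP} showed that, in the critical planar model, sampling an $L\times L$ box at density much larger than $L^{-7/4}$ reveals its magnetization. Our distributed scheme samples at density $L^{-7/4}$, and our converse shows that no code does better in order.

\section{Proofs}\label{sec:proofs}
We shall obtain \eqref{eq:ferro} from a bound that holds for all sources \eqref{eq:gibbs} and allows side information. Recall that
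\begin{align}
s^*(X;Y)=\sup_{Q_X\neq P_X}\frac{D(Q_Y\|P_Y)}{D(Q_X\|P_X)},
\end{align}
where $Q_Y$ is the output of $P_{Y|X}$ with input $Q_X\ll P_X$. We set $s^*=0$ if $X$ is constant.

\begin{lemma}[See \cite{AGKN}]\label{lem:sdpi}
If $U\leftrightarrow X\leftrightarrow Y$, then $I(Y;U)\leq s^*(X;Y)I(X;U)$. For i.i.d.\ pairs, $s^*(X^n;Y^n)=s^*(X;Y)$.
\end{lemma}

A \emph{tilt} of $P$ is a distribution proportional to $P(x)\prod_ja_j(x_j)$, where each $a_j\geq0$ is not identically zero. Let $\bar s(X_j;X_i)$ be the supremum of $s^*(X_j;X_i)$ over all tilts.

\begin{theorem}\label{thm:general}
For every interactive code, every $F\subseteq V$ and every $i\in V$,
\begin{align}
\frac1nI(X_i^n;M|X_F^n)\leq\sum_{j\notin F}K_j\,\bar s(X_j;X_i)\,R_j.
\end{align}
\end{theorem}

Two standard facts are used without further comment. First, a code with distortion at most $D_i+\epsilon$ has $I(X_i^n;M)\geq n\RR_i(D_i+\epsilon)$, and $\RR_i$ is continuous. So our converses need only bound $I(X_i^n;M)$ for a fixed code. Second, let $Q$ be independent of $X$, let the $U_j$ be outputs of independent test channels $P_{U_j|X_j,Q}$, and let the reproductions be functions of $(U_1,\dots,U_k,Q)$. Then distributed codes achieve the resulting distortions at rates $I(X_j;U_j|Q)$ \cite{Berger,Tung}. Similarly, a centralized code can implement any test channel $P_{U|X}$ at rate $I(X;U)$.

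\subsection{Reduction to a Single Sample}
Given $X=x$, generate $W=(W_e)_{e\in\mathcal{E}}$ with independent coordinates: $W_e=*$ with probability $\min\psi_e/\psi_e(x_e)$, and $W_e=x_e$ otherwise. Then $\psi_e(x_e)P(w_e|x)$ equals $\min\psi_e$ if $w_e=*$, and equals $(\psi_e(w_e)-\min\psi_e)\mathbf{1}\{x_e=w_e\}$ otherwise. Hence, for some function $c$,
\begin{align}
P(x,w)=c(w)\prod_{j\in V}\chi_j(x_j,w),\qquad\chi_j(x_j,w)=\psi_j(x_j)\prod_{e\ni j:\,w_e\neq*}\mathbf{1}\{x_j=w_{e,j}\}.\label{eq:ES}
\end{align}
In particular, the sources are independent given $W$. The next lemma limits what this conditioning costs.

\begin{lemma}\label{lem:reverse}
Let $X$ be distributed according to a tilt of $P$, and generate $W$ from $X$ as above. If $U\leftrightarrow X_j\leftrightarrow W$, then
\begin{align}
I(X_j;U)\leq K_j\,I(X_j;U|W).
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal{W}_j$ be the set of $w$ with $w_e=*$ for all $e\ni j$. By construction, $\Pr(W\in\mathcal{W}_j|X=x)\geq1/K_j$ for every $x$. On $\mathcal{W}_j$ we have $\chi_j(x_j,w)=\psi_j(x_j)$, so by \eqref{eq:ES} the tilted probability of $(x_j,w)$ is there a function of $x_j$ times a function of $w$. Thus the law $\nu$ of $W$ given $\{W\in\mathcal{W}_j,X_j=x_j\}$ does not depend on $x_j$, and
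\begin{align}
P_{W|X_j}=K_j^{-1}\nu+(1-K_j^{-1})P'_{W|X_j}
\end{align}
for some channel $P'$. Convexity of mutual information in the channel, followed by data processing, gives $I(U;W)\leq(1-K_j^{-1})I(U;X_j)$. Since $I(X_j;U|W)=I(X_j;U)-I(U;W)$, the claim follows.
\end{proof}

Generate $W(t)$ from $X(t)$ independently for each $t$. For a given $F\subseteq V$, define
\begin{align}
Q_t=\big(X_F^n,\;X^{t-1},\;(W(s))_{s\neq t}\big).
\end{align}
By memorylessness, $H(X_i(t)|Q_t)=H(X_i(t)|X_F^n,X_i^{t-1})$. Since conditioning reduces entropy, the chain rule gives
\begin{align}
I(X_i^n;M|X_F^n)\leq\sum_{t=1}^nI(X_i(t);M|Q_t).\label{eq:chain}
\end{align}

\begin{lemma}\label{lem:single}
Consider round $r$ of an interactive code, and let $j=j_r$. Given any value of $(Q_t,M^{r-1})$, the law of $X(t)$ is a tilt of $P$, and $M_r\leftrightarrow X_j(t)\leftrightarrow X(t)$. Moreover,
\begin{align}
\sum_{t=1}^nI(X_j(t);M_r|Q_t,M^{r-1})\leq K_j\,H(M_r|M^{r-1}).\label{eq:budget}
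\end{align}
\end{lemma}
\begin{proof}
Fix values $q$ of $Q_t$ and $m^r$ of $M^r$. The indicator that $x^n$ is consistent with them is a product $\prod_l\alpha_l(x_l^n)$, in which only $\alpha_j$ depends on $m_r$. Multiply it by $\prod_sP(x(s),w(s))$ and sum over all $x(s)$ with $s\neq t$. By \eqref{eq:ES}, the sum factors over the sources, so
\begin{align}
\Pr\big(X(t)=x,\,W(t)=w,\,Q_t=q,\,M^r=m^r\big)=P(x,w)\prod_la_l(x_l).
\end{align}
Here the $a_l$ depend on $(q,m^{r-1})$, and only $a_j$ also depends on $m_r$. It follows that, given $(Q_t,M^{r-1})$, the vector $X(t)$ has a tilted law, $W(t)$ is generated from it by the original channel, and $M_r\leftrightarrow X_j(t)\leftrightarrow(X(t),W(t))$. Lemma \ref{lem:reverse} therefore applies, and
\begin{align}
\sum_tI(X_j(t);M_r|Q_t,M^{r-1})&\leq K_j\sum_tI(X_j(t);M_r|Q_t,W(t),M^{r-1})\\
&\leq K_j\sum_tI(X(t);M_r|X^{t-1},X_F^n,W^n,M^{r-1})\\
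&=K_j\,I(X^n;M_r|X_F^n,W^n,M^{r-1}).
\end{align}
The last mutual information is at most $H(M_r|M^{r-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We have
\begin{align}
I(X_i^n;M|X_F^n)&\leq\sum_{r:j_r\notin F}\sum_tI(X_i(t);M_r|Q_t,M^{r-1})\label{eq:g1}\\
&\leq\sum_{r:j_r\notin F}\bar s(X_{j_r};X_i)\sum_tI(X_{j_r}(t);M_r|Q_t,M^{r-1})\label{eq:g2}\\
&\leq\sum_{j\notin F}\bar s(X_j;X_i)\,K_j\,nR_j.\label{eq:g3}
\end{align}
The steps are justified as follows.
\begin{itemize}
\item \eqref{eq:g1} is \eqref{eq:chain} expanded over the rounds. If $j_r\in F$, then $M_r$ is a function of $(Q_t,M^{r-1})$ and contributes nothing.
\item \eqref{eq:g2} is Lemma \ref{lem:sdpi}, applied under the tilts supplied by Lemma \ref{lem:single}.
\item \eqref{eq:g3} is \eqref{eq:budget}.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:sampling}}
Fix a distributed code and take $F=\emptyset$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $X=X(\tau)$ and $Q=(\tau,Q_\tau)$, so that $X\sim P$ is independent of $Q$. Given $(Q,X)$, the future samples of different sources are independent by \eqref{eq:ES}. Hence the messages are outputs of independent channels $P_{M_j|X_j,Q}$. By \eqref{eq:chain}, and by \eqref{eq:budget} for the code consisting of $M_j$ alone,
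\begin{align}
\tfrac1nI(X_i^n;M)\leq I(X_i;M|Q),\qquad I(X_j;M_j|Q)\leq K_jR_j.\label{eq:oneletter}
\end{align}

Condition on $Q=q$. Let $\nu_x$ be the law of $M_j$ given $X_j=x$, and let $\eta_j(q)$ be the supremum of $s^*(X_j;M_j)$ over all input laws for this channel. Ordentlich and Polyanskiy \cite{OP} show that
\begin{align}
\eta_j(q)\leq\max_{x,x'}\mathsf{H}^2(\nu_x,\nu_{x'}),\qquad\text{where}\quad\mathsf{H}^2(\nu,\nu')=\sum_m\big(\sqrt{\nu(m)}-\sqrt{\nu'(m)}\big)^2.
\end{align}
Let $\bar\nu$ be the law of $M_j$. Relative entropy dominates $\mathsf{H}^2$, and $\mathsf{H}$ is a metric, so for $x\neq x'$,
\begin{align}
I(X_j;M_j|Q=q)\geq p\big(\mathsf{H}^2(\nu_x,\bar\nu)+\mathsf{H}^2(\nu_{x'},\bar\nu)\big)\geq\tfrac p2\,\mathsf{H}^2(\nu_x,\nu_{x'}).
\end{align}
With \eqref{eq:oneletter}, this gives $\EE\,\eta_j(Q)\leq2K_jR_j/p$.

Given $Q=q$, put each $j$ in $S$ with probability $\eta_j(q)$, independently of each other and of $(X,M)$. Let $\tilde X_j=X_j$ if $j\in S$, and $\tilde X_j=*$ otherwise. We replace the messages by the $\tilde X_j$ one at a time. Let $Y=(\tilde X_1,\dots,\tilde X_{j-1},M_{j+1},\dots,M_k)$. Conditioning on $Y$ changes neither the channel from $X_j$ to $M_j$ nor the chain $X_i\leftrightarrow X_j\leftrightarrow M_j$. By Lemma \ref{lem:sdpi},
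\begin{align}
I(X_i;M_j|Y,Q=q)\leq\eta_j(q)\,I(X_i;X_j|Y,Q=q)=I(X_i;\tilde X_j|Y,Q=q).
\end{align}
After $k$ replacements, $I(X_i;M|Q)\leq I(X_i;X_S|S,Q)=I(X_i;X_S|S)$, because $(S,Q)$ is independent of $X$. The possible laws of $S$ form a compact set, so \eqref{eq:sampling} follows on letting $\epsilon\to0$ along a subsequence.

Summing \eqref{eq:sampling} gives $\sum_i\RR_i(D_i)\leq\gamma\,\EE|S|\leq(2K\gamma/p)\sum_jR_j$. For the lower bound in \eqref{eq:gamma}, send $X_A$ uncoded, at sum-rate $b|A|$. For $i\in A$, use Hamming distortion with $D_i=0$. For $i\notin A$, use $d_i(x_i,x_A)=-\log P(x_i|x_A)$ with $D_i=H(X_i|X_A)$. In both cases $\RR_i(D_i)\geq I(X_i;X_A)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:ferro}}
The tilts of a ferromagnet are the Ising models with the same couplings and external fields in $[-\infty,\infty]^V$. Under any tilt for which $X_j$ is not constant,
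\begin{align}
0\leq\EE[X_i|X_j=1]-\EE[X_i|X_j=-1]\leq2\rho_{ij}.\label{eq:DSS}
\end{align}
The lower bound is the FKG inequality \cite{FV}. The upper bound is \cite[Theorem 1.1]{DSS}, with the field $h$ of that theorem infinite at $j$ and zero elsewhere.

\begin{lemma}\label{lem:corr}
Under any tilt of a ferromagnet for which $X_i$ and $X_j$ are not constant, their correlation coefficient lies in $[0,\rho_{ij}]$. Furthermore, $\bar s(X_j;X_i)\leq\rho_{ij}^2$.
\end{lemma}
\begin{proof}
We may assume $i\neq j$. The law $\pi$ of $(X_i,X_j)$ is proportional to $\exp(Jx_ix_j+ux_i+vx_j)$ for some real $J,u,v$. Changing the field at $i$ changes only $u$. Choosing it so that $u=0$, we find from \eqref{eq:DSS} that $0\leq\tanh J\leq\rho_{ij}$.

For the original $u$, put $y=\sqrt{\pi_{++}\pi_{--}}$ and $z=\sqrt{\pi_{+-}\pi_{-+}}$, so that $y/z=e^{2J}$. The covariance is $4(y^2-z^2)\geq0$. By the Cauchy--Schwarz inequality, each variance is at least $4(y+z)^2$. Hence the correlation coefficient is at most $(y-z)/(y+z)=\tanh J$.

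For the last claim, fix such a tilt, with $\Pr(X_j=1)=a_0$; for all other tilts $s^*=0$. Changing this probability to $a\in(0,1)$ while keeping the channel from $X_j$ to $X_i$ gives another tilt. Let $\kappa(a)$ be the resulting value of $\Pr(X_i=1)$, which is affine in $a$, and let $\varrho(a)$ be the correlation coefficient. Writing $D$ for the binary divergence,
\begin{align}
\frac{d^2}{da^2}\Big[\rho_{ij}^2D(a\|a_0)-D(\kappa(a)\|\kappa(a_0))\Big]=\frac{\rho_{ij}^2-\varrho(a)^2}{a(1-a)}\geq0.
\end{align}
The bracket and its first derivative vanish at $a_0$, so it is nonnegative on $[0,1]$.
\end{proof}

The next lemma handles centralized codes. Its single-letter step is an instance of entropic independence \cite{AJKPV}, for which we include the short argument.

\begin{lemma}\label{lem:central}
For a ferromagnet and $F\subsetneq V$, let $\lambda_F$ be the largest eigenvalue of $(\rho_{ij})_{i,j\in A}$, maximized over the connected components $A$ of the graph with $F$ removed. For any $M=f(X^n)$,
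\begin{align}
\sum_iI(X_i^n;M|X_F^n)\leq\lambda_F\,H(M).
\end{align}
\end{lemma}
\begin{proof}
Let $P'$ be the law of $X_{V\setminus F}$ given $X_F=x_F$. For $z\in(-1,1)^{V\setminus F}$, let $\Phi(z)$ be the minimum of $D(\mu\|P')$ over laws $\mu$ with mean $z$. Let $\Psi(z)=\sum_iD(\mu_i\|P'_i)$, which depends on $\mu$ only through $z$. The minimizer is an exponential tilt of $P'$. If $\Sigma$ is its covariance matrix, then $\nabla^2\Phi=\Sigma^{-1}$ by Legendre duality, while $\nabla^2\Psi=(\operatorname{diag}\Sigma)^{-1}$.

Different components are independent under this tilt. Lemma \ref{lem:corr} and the Perron--Frobenius theorem therefore give $\Sigma\preceq\lambda_F\operatorname{diag}\Sigma$. So $\lambda_F\Phi-\Psi$ is convex, and it vanishes with its gradient at the mean of $P'$. It follows, using continuity at the boundary, that $\sum_iD(\mu_i\|P'_i)\leq\lambda_FD(\mu\|P')$ for every $\mu$.

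Apply this to the law of $X_{V\setminus F}(t)$ given $(M,X^{t-1},X_F^n)$, and average:
\begin{align}
\sum_iI(X_i(t);M|X^{t-1},X_F^n)\leq\lambda_F\,I(X(t);M|X^{t-1},X_F^n).
\end{align}
Now sum over $t$. The right side sums to at most $\lambda_FH(M)$. As in \eqref{eq:chain}, the left side sums to at least $\sum_iI(X_i^n;M|X_F^n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ferro}]
Theorem \ref{thm:general} and Lemma \ref{lem:corr} give \eqref{eq:ferro}, and summing over $i$ gives $\Gamma_{\rm int}\leq KB$. For a distributed code, $I(X_i^n;M)\leq nR_i+I(X_i^n;M_{V\setminus\{i\}})$. Applying Theorem \ref{thm:general} to the code without $M_i$ shows that $K_i$ may be replaced by $1$ in the $i$th inequality of \eqref{eq:ferro}. Hence $\Gamma\leq1+K(B-1)$. Lemma \ref{lem:central} with $F=\emptyset$ gives $\Gamma_{\rm cen}\leq\lambda$.

If the graph is a forest, root the tree containing $i$ at $i$; the other trees are independent of it. Let $M_{(v)}$ collect the messages from the subtree at $v$. For the children $w$ of $v$, the $M_{(w)}$ are independent given $X_v^n$, and $M_{(w)}\leftrightarrow X_w^n\leftrightarrow X_v^n$. By Lemmas \ref{lem:sdpi} and \ref{lem:corr},
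\begin{align}
I(X_v^n;M_{(v)})\leq nR_v+\sum_wI(X_v^n;M_{(w)})\leq nR_v+\sum_w\rho_{vw}^2\,I(X_w^n;M_{(w)}).
\end{align}
Correlations multiply along paths, so induction gives \eqref{eq:line}, and hence $\Gamma\leq B$.

For the lower bounds, use Hamming distortion, and note that $\phi(\theta)\sim\theta^2/2$ as $\theta\to0$. Let only sensor $j$ speak, through the binary symmetric test channel with $\EE[U|X_j]=\alpha X_j$, and reproduce every source by $U$. The gain is $\sum_i\phi(\alpha\rho_{ij})/\phi(\alpha)$, which tends to $\sum_i\rho_{ij}^2$ as $\alpha\to0$. Thus $\Gamma\geq B$.

Finally, let $v\geq0$ be a unit eigenvector of $(\rho_{ij})$ for $\lambda$. A centralized encoder can use $U\in\{\pm1\}$ with $\EE[U|X]=\alpha\langle v,X\rangle$, at rate $\EE\,\phi(\alpha\langle v,X\rangle)\sim\alpha^2\lambda/2$. Since $\EE X_iU=\alpha\lambda v_i$, separate compression costs $\sum_i\phi(\alpha\lambda v_i)\sim\alpha^2\lambda^2/2$. Thus $\Gamma_{\rm cen}\geq\lambda$.
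\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}
In this subsection, $\rho_{ij}$ is the infinite-volume critical correlation, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants that depend only on $d$. Put $B_L=\sum_{x\in\Lambda_L}\rho_{0x}^2$. Let $m_L$ be the mean of $X_0$ when all spins outside $\Lambda_L$ are fixed to $+1$. We use the following known estimates.
\begin{itemize}
\item For $d=2$, $\rho_{0x}\asymp(1+|x|)^{-1/4}$ and $m_L\leq C(1+L)^{-1/8}$ \cite{MW,CHI}.
\item For $d=3,4$, $B_L\to\infty$ \cite[Theorem 1.8]{DCP}.
\item For $d\geq5$, $\rho_{0x}\asymp(1+|x|)^{2-d}$ \cite[(1.6) and Theorem 1.4]{DCP}. In particular, $B_\infty<\infty$.
\end{itemize}
By the Markov property and FKG, if a finite set $F$ is disjoint from $i+\Lambda_L$, then
\begin{align}
|\EE[X_i|X_F]|\leq m_L,\qquad\text{and so}\qquad I(X_i;X_F)=\EE\,\phi(\EE[X_i|X_F])\leq m_L^2.\label{eq:far}
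\end{align}

\emph{Converses.} Regard a fixed code for $\Lambda_N$ as a code for the free-boundary ferromagnet on a much larger box $\Lambda_{N'}$, whose additional sensors are silent. In that model, $K\leq e^{4d\beta_c}$, the bound \eqref{eq:far} holds, and the correlations are at most $\rho_{ij}$ by Griffiths' inequality \cite{FV}. As $N'\to\infty$, the law of $X_{\Lambda_N}$ converges to $P$, so the rates and the quantities $I(X_i^n;M)$ converge as well. We may therefore apply the preceding results on $\Lambda_{N'}$ and pass to the limit.

For $d\geq5$, Theorem \ref{thm:general} and Lemma \ref{lem:corr} give $\Gamma_{\rm int}\leq e^{4d\beta_c}B_\infty$ for all $N$. In particular, $\Ri(\theta)\geq c\theta^2$.

For $d=2$, we start from
\begin{align}
\tfrac1nI(X_i^n;M)\leq I(X_i;X_F)+\tfrac1nI(X_i^n;M|X_F^n).\label{eq:split}
\end{align}
Suppose that interactive codes achieve per-site rate $R$. For each $i$, take $F$ to be the complement of $i+\Lambda_L$. By \eqref{eq:far}, Theorem \ref{thm:general} and Lemma \ref{lem:corr},
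\begin{align}
\phi(\theta)\leq m_L^2+C\sum_{j\in i+\Lambda_L}\rho_{ij}^2R_j.
\end{align}
Average over $i\in\Lambda_N$ and use $B_L\leq CL^{3/2}$ to get
\begin{align}
\theta^2/2\leq CL^{-1/4}+CL^{3/2}R.\label{eq:int2}
\end{align}

Suppose instead that centralized codes achieve per-site rate $R$. Take $F$ to be the set of sites $x$ with $x_1\equiv u_1$ or $x_2\equiv u_2$ modulo $L$. The remaining components have side less than $L$, so $\lambda_F\leq\sum_{x\in\Lambda_L}\rho_{0x}\leq CL^{7/4}$. A site $i$ at distance $\ell$ from $F$ has $I(X_i;X_F)\leq C(1+\ell)^{-1/4}$ by \eqref{eq:far}. If the offset $u$ is uniform, this distance is at most $L$ and takes each value with probability at most $4/L$. Averaging \eqref{eq:split} over $i\in\Lambda_N$ and over $u$, and applying Lemma \ref{lem:central}, we obtain
\begin{align}
\theta^2/2\leq CL^{-1/4}+CL^{7/4}R.\label{eq:cen2}
\end{align}
Choose $L\asymp\theta^{-8}$ so that $CL^{-1/4}\leq\theta^2/4$. Then \eqref{eq:int2} gives $\Ri(\theta)\geq c\theta^{14}$, and \eqref{eq:cen2} gives $\Rc(\theta)\geq c\theta^{16}$.

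\emph{Achievability for $d=2$.} Tile the lattice with cubes of side $L$. If $N\geq3L$, each $i\in\Lambda_N$ has a tile $A(i)\subseteq\Lambda_N$ with $L<|j-i|\leq3L$ for all $j\in A(i)$; this holds in any dimension. For $d=2$, put $G_A=L^{-15/8}\sum_{j\in A}X_j$. The estimate for $\rho_{0x}$ gives
\begin{align}
\EE G_A^2\leq C,\qquad\EE X_iG_{A(i)}\geq cL^{-1/8}.
\end{align}
Suppose that, for each tile $A\subseteq\Lambda_N$, the decoder has a variable $Y_A$ generated from $X_A$ and independent randomness, with
\begin{align}
\EE[Y_A|X]=G_A,\qquad\operatorname{Var}(Y_A|X)\leq1.\label{eq:Y}
\end{align}
Let $Z_i=\EE[X_i|Y_{A(i)}]$. By the Cauchy--Schwarz inequality, $\EE Z_i^2\geq(\EE X_iY_{A(i)})^2/\EE Y_{A(i)}^2\geq cL^{-1/4}$. By \eqref{eq:far}, $|Z_i|\leq m_L$. Hence the reproduction $\hat X_i=\operatorname{sign}Z_i$ satisfies
\begin{align}
\EE X_i\hat X_i=\EE|Z_i|\geq\EE Z_i^2/m_L\geq cL^{-1/8}.
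\end{align}
This meets the distortion constraint for a suitable $L\asymp\theta^{-8}$.

It remains to supply \eqref{eq:Y}. For a distributed code, let the time-sharing variable consist of independent Bernoulli$(L^{-7/4})$ variables $\xi_j$, and let sensor $j$ report $X_j$ when $\xi_j=1$. Then $Y_A=L^{-1/8}\sum_{j\in A}\xi_jX_j$ satisfies \eqref{eq:Y}, and the per-site rate is $L^{-7/4}\log2\asymp\theta^{14}$. For a centralized code, let $Y_A$ be the unbiased random rounding of $G_A$ to an adjacent integer. An integer variable with bounded second moment has bounded entropy, so the per-site rate is at most $CL^{-2}\asymp\theta^{16}$. Since $\Ri\leq\Rd$, part 1 is proved.

\emph{Achievability for $d=3,4$.} Let every sensor use the binary symmetric test channel with $\EE[U_j|X_j]=\alpha X_j$, at rate $\phi(\alpha)\leq\alpha^2$. If $N\geq L$, some closed orthant $O_i$ of the box $i+\Lambda_L$ lies in $\Lambda_N$. By reflection symmetry, $\sum_{j\in O_i}\rho_{ij}^2\geq2^{-d}B_L$. Take $\hat X_i=\operatorname{sign}\sum_{j\in O_i}\rho_{ij}U_j$. Expanding the channel law $\prod_{j\in O_i}(1+\alpha u_jx_j)/2$ in $\alpha$ gives
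\begin{align}
\EE X_i\hat X_i=\alpha\,2^{-|O_i|}\sum_{u\in\{\pm1\}^{O_i}}\Big|\sum_{j\in O_i}\rho_{ij}u_j\Big|+O(\alpha^2),
\end{align}
where the implied constant depends only on $L$ and $d$. By Khintchine's inequality, this is at least $c\alpha\sqrt{B_L}$ for small $\alpha$. Thus $\limsup_{\theta\downarrow0}\Rd(\theta)/\theta^2\leq C/B_L$ for every $L$, which proves part 2.

\emph{Achievability for $d\geq5$.} Separate compression gives $\Rd(\theta)\leq\theta^2$. For $\alpha\leq L^{-d}$, a centralized encoder can describe each tile $A$ by a bit $U_A\in\{\pm1\}$ with $\EE[U_A|X]=\alpha\sum_{j\in A}X_j$. The per-site rate is at most $L^{-d}\alpha^2\,\EE(\sum_{j\in A}X_j)^2\leq C\alpha^2L^2$, while $\EE X_iU_{A(i)}\geq c\alpha L^2$. Thus $\limsup_{\theta\downarrow0}\Rc(\theta)/\theta^2\leq C/L^2$ for every $L$, which proves part 3.

Finally, a per-site rate of order $o(\theta^2)$ forces the corresponding gain to be unbounded in $N$. Together with the bound on $\Gamma_{\rm int}$ for $d\geq5$ and the ordering $\Gamma\leq\Gamma_{\rm int}\leq\Gamma_{\rm cen}$, this proves the last assertion.\hfill$\square$

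\subsection{Remarks}
For interactive codes, the factors $K_j$ in \eqref{eq:ferro} cannot all be replaced by $1$, even with two sources. Let sensor 1 send a Slepian--Wolf bin index at rate $H(X_1|X_2)$. Sensor 2 then recovers $X_1^n$ and completes its description at rate $I(X_1;X_2)$. Under Hamming distortion, $R_1+\rho_{12}^2R_2<\log2=\RR_1(0)$ whenever $0<\rho_{12}<1$.

We have not determined whether $\Gamma=B$ for ferromagnets with cycles, nor whether the dependence on $K$ in \eqref{eq:gamma} is necessary. In dimensions three and four, Theorem \ref{thm:critical} shows that the gain diverges but does not give the order of $\Rd(\theta)$.

\section{Conclusion}\label{sec:conc}
For positive finite sources with bounded local interactions and marginals bounded away from zero, the largest saving that distributed compression can offer is of the same order as that of uncoded sampling. For ferromagnets, the two-source constant $1+\rho^2$ becomes the bubble diagram: exactly on forests, and up to a local factor on every graph. At the Ising critical point, this makes the distributed gain bounded precisely above four dimensions, and it yields the planar exponents $2$, $14$ and $16$ for separate, distributed and centralized compression.

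\end{document}
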